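# EXACT CONVEXIFICATION OF MINIMUM DISTANCE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimum distance, Linear Matrix Inequalities (LMIs), Sums of squares, Exact relaxation, Quadratic constraints.

## Abstract

The LMI lower bound of Chesi, Tesi, Vicino and Genesio for the distance from a point to a polynomial surface can be arbitrarily conservative. This paper replaces it with exact conditions. For a surface of degree $d\ge2$ in $\mathbb R^n$, the first result is a one-parameter family of eigenvalue minimizations of size $d^{O(n)}$. It gives the distance whenever the defining polynomial changes sign at some nearest point. The second result is a single LMI problem of size $d^{O(n)}$ which needs no such assumption, but which is numerically ill-posed. Both results extend to several constraints, and for a fixed number of quadratic constraints the size is polynomial in $n$. The construction uses auxiliary polynomials that are chosen generically, once for given dimensions and degrees. It is also shown that adding a sum-of-squares multiplier to the original test cannot give exactness below size $d^{\Omega(n)}$.

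## 1 Introduction

Stability margins and ellipsoidal estimates of domains of attraction are distances from a point to a polynomial surface. Chesi, Tesi, Vicino and Genesio [1] bounded such a distance from below by testing, for each level $c$, whether a certain form is a sum of squares (SOS). The test loses nothing when all nonnegative forms are SOS [2], but in general the loss is unbounded. For instance, let $f$ be the Motzkin form and consider the surface $1+f(x)-\varepsilon|x|^6=0$. Its squared distance from the origin is $\varepsilon^{-1/3}$. The bound of [1] is $(\gamma+\varepsilon)^{-1/3}$, where $\gamma>0$ is the least number for which $f+\gamma|x|^6$ is SOS.

Larger LMIs reduce the gap [3],[4]. According to the recent announcement [5], the worst-case error of the standard hierarchy at order $k$ is $\Theta(k^{-4})$ for regular Archimedean constraints, so no order is exact for all data. The bounds on the exact order in [6] depend on the conditioning of the instance. Adding optimality equations gives finite convergence under suitable hypotheses [7],[8], with explicit orders when these equations have finitely many complex solutions and satisfy further conditions [9],[10]. Jibetean and Laurent [11] enforce finiteness in unconstrained problems by a small perturbation, and reach the minimum in the limit. To our knowledge, the best published size bound for an SOS test that is exact for all data comes from the effective Positivstellensatz of Lombardi, Perrucci and Roy [12]. It is a tower of five exponentials.

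Here the size is reduced to $d^{O(n)}$, and to $(n+1)^{O(s)}$ for $s$ quadratic constraints. We perturb the problem, as in [11] and in the critical point method [13],[14], but keep the perturbation parameter as a variable of the certificate. The optimality equations then define a curve, apart from finitely many values of the parameter, and a multiplier depending only on the parameter absorbs every degeneracy. The degree estimate on the curve adapts the separation and sign-counting arguments of Blekherman, Gouveia and Pfeiffer [15] and of Blekherman, Smith and Velasco [16]. Algebraic algorithms of comparable complexity are known [13],[17],[18]. Our contribution is the exact convex formulation, and no faster algorithm is claimed.

Section 2 states the problem. Section 3 proves the two exactness theorems, and Section 4 examines their size. Section 5 gives two applications and Section 6 concludes.

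### Notation.

$|x|$: euclidean norm;

$\partial_j$: derivative with respect to $x_j$;

$\lambda_{\max},\lambda_{\min}$: extreme eigenvalues of a symmetric matrix;

$\mathbb P^n$: projective $n$-space;

$\mathcal V[t]$: polynomials in $t$ with coefficients in the space $\mathcal V$;

$\inf\emptyset=+\infty$.

## 2 Problem formulation and preliminaries

Throughout, $u$ is a positive definite quadratic form on $\mathbb R^n$. The problem studied in [1] is the following.

**Problem I.** Let $p$ be a polynomial whose homogeneous part of lowest degree is positive definite, a positive constant being allowed. Compute
$$\rho^*=\inf\{u(x):x\ne0,\ p(x)=0\}.$$

We shall allow several constraints and take their structure into account.

**Definition 1.** A *format* consists of an integer $s\ge1$, a splitting of $x$ into blocks $x^1,\dots,x^r$ of sizes $n_1,\dots,n_r$, and a vector $\mathbf d=(d_1,\dots,d_r)$ of positive even integers. A polynomial has multidegree $\mathbf d$ if its degree in each block $x^l$ is at most $d_l$.

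**Problem II.** Given $p_1,\dots,p_s$ of multidegree $\mathbf d$, compute
$$c^*=\inf\{u(x):p_i(x)\ge0\ \forall i\},\qquad c^+=\inf\{u(x):p_i(x)>0\ \forall i\}.$$

**Remark 1.** One has $c^*\le c^+$, with equality if some minimizer for $c^*$ is a limit of strictly feasible points. If $c^*<c^+$, then $c^*$ is discontinuous in the data, since replacing each $p_i$ by $p_i-\varepsilon$ raises it to at least $c^+$.

**Proposition 1.** Let $p$ be as in Problem I.

i) For $s=1$ and $p_1=-p$, one has $c^+=\rho^*$ if $p$ takes negative values arbitrarily near some minimizer of Problem I.

ii) For the same choice, $c^*=\rho^*$ if $p(0)>0$.

iii) If the lowest degree in $p$ is $2l>0$, then $c^*=\rho^*+1$ for the problem in $(\tau,y)\in\mathbb R^{n+1}$ with objective $\tau^2+u(y)$ and constraints $\pm(u(y)-1)\ge0$, $-\tau^{-2l}p(\tau y)\ge0$.

Proof. The polynomial $p$ is positive on a punctured neighbourhood of the origin. The intermediate value theorem on rays therefore gives $\rho^*=\inf\{u(x):x\ne0,\ p(x)\le0\}$. This proves i) and ii). For iii), put $x=\tau y$ and note that $\tau=0$ is infeasible. ■

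## 3 Exact LMI conditions

Let $g_0,\dots,g_s$ have multidegree $\mathbf d$. With new variables $t$ and $\lambda=(\lambda_0,\dots,\lambda_s)$, define
$$P_0=u+tg_0,\qquad P_i=p_i-tg_i\quad(1\le i\le s),$$
$$F_j=\lambda_0\partial_jP_0-\sum_{i=1}^s\lambda_i\partial_jP_i\quad(1\le j\le n),\qquad F_{n+i}=\lambda_iP_i\quad(1\le i\le s).\tag{1}$$
By the Fritz John conditions, if $t$ is fixed and $x$ is a local minimizer of $P_0$ subject to $P_1,\dots,P_s\ge0$, then all the $F_j$ vanish for some $\lambda$ with $|\lambda|=1$.

A polynomial in $(x,\lambda)$ has multidegree $(\mu;b)$ if it has multidegree $\mu$ in $x$ and is homogeneous of degree $b$ in $\lambda$. We homogenize each block with a coordinate $x_0^l$ and regard such a polynomial as a form on
$$\mathbb P=\mathbb P^{n_1}\times\dots\times\mathbb P^{n_r}\times\mathbb P^s.$$
The polynomials $g_i$, $p_i$, $P_i$, $P_0-c$ and $u-c$ are always given multidegree $(\mathbf d;0)$, so they have signs at real points of $\mathbb P$. Each $F_j$ is given multidegree $(\mathbf d;1)$, lowered by one in the block containing $x_j$ when $j\le n$.

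**Definition 2.** The tuple $g$ is *admissible* if

a) each $g_i$ is positive at all real points of $\mathbb P$;

b) the equations $\sum_{i=0}^s\lambda_i\partial_jg_i=0$ $(1\le j\le n)$ and $\lambda_ig_i=0$ $(1\le i\le s)$ have finitely many complex solutions in $\mathbb P$, all simple.

Admissibility depends only on the format, and not on the data $u,p_i$.

**Lemma 1.** The tuples satisfying a) form a nonempty open set. Those outside a proper algebraic subset are admissible.

Proof. Condition a) is open and holds for $g_i=\prod_l(1+|x^l|^2)^{d_l/2}$.

For b), put $G=\sum\lambda_ig_i$. Stratify $\mathbb P$ by the support $I$ of $\lambda$ and the set $J$ of blocks with $x_0^l=0$. A stratum has dimension $n-|J|+|I|-1$. At a point of the stratum, the equations require $n-|J|$ first derivatives of $G$ in an affine chart to vanish, together with $g_i$ for $i\in I\setminus\{0\}$. If $J\ne\emptyset$, Euler's identity also gives $G=0$, so $g_i=0$ for all $i\in I$. These linear conditions on $g$ are independent, because values and first derivatives of the $g_i$ at a point can be prescribed freely.

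If $J\ne\emptyset$ or $0\notin I$, the conditions outnumber the dimension, and a generic $g$ has no solution in the stratum. The same count excludes solutions with $g_i=0$ for some $i\notin I$. Near any remaining solution we may set $\lambda_0=1$, and the system becomes
$$\lambda_i=0\ (i\notin I),\qquad \nabla_xG=0,\qquad g_i=0\ (i\in I\setminus\{0\}).$$
The left sides define a submersion in $(x,\lambda,g)$. By generic smoothness, the solutions are simple for generic $g$. ■

**Remark 2.** For one block and $d_1=2$, an explicit choice in the style of [14] is $g_i=\sum_{j=0}^na_{ij}x_j^2$, with $a_{ij}=1/(i+j+1)$. All square submatrices of $(a_{ij})$ are nonsingular. At a solution, let $I$ and $S$ be the supports of $\lambda$ and $(x_0,\dots,x_n)$. The two groups of equations force $|S\setminus\{0\}|<|I|$ and $|I\setminus\{0\}|<|S|$. Hence $0\in I\cap S$ and $|I|=|S|$, and no further sum $\sum_i\lambda_ia_{ij}$ or $\sum_ja_{ij}x_j^2$ vanishes. Locally the system sets the coordinates outside $I$ and $S$ to zero, and imposes nonsingular linear systems on the remaining $\lambda_i/\lambda_0$ and $x_j^2/x_0^2$. The solution is therefore simple.

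From now on an admissible $g$ is fixed. Put $\nu_l=(n+s)d_l-2n_l$. Let $\mathcal V$, $\mathcal V^+$ and $\mathcal W$ be the real spaces of polynomials of multidegrees $(\nu;n)$, $(\nu+\mathbf d/2;n)$ and $(2\nu+\mathbf d;2n)$. Define
$$M=\dim\mathcal W=\binom{2n+s}{s}\prod_{l=1}^r\binom{n_l+2\nu_l+d_l}{n_l},\qquad N=22(s+3)M^2,\tag{2}$$
$$\Theta=|\lambda|^{2n}\prod_{l=1}^r(1+|x^l|^2)^{\nu_l}.$$
Note that $\Theta$ is a sum of squares of elements of $\mathcal V$. In an expression $\sum h_jF_j$, the multidegrees of $h_j$ and $F_j$ always add up to that of $\mathcal W$.

Let $Z\subset\mathbb P$ be the scheme defined by (1) over $K=\mathbb R(t)$. At $t=\infty$ the equations $F_j/t=0$ become those of Definition 2. Since $\mathbb P$ is projective, the values of $1/t$ admitting a solution with singular Jacobian form a Zariski closed set, and this set omits $0$. Thus $Z$ is finite and reduced *for all data*. Its coordinate ring $B$ is a product of finite field extensions of $K$. Let $D=\dim_KB$.

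The points of $Z$ have finitely many limits in $\mathbb P$ as $t\to0$. On each factor of $\mathbb P$ choose a real linear form vanishing at none of these limits. For a form $f$, let $[f]\in B$ be its restriction to $Z$ in the affine chart where these linear forms equal $1$. Multiplying $f$ by these linear forms raises its multidegree without changing $[f]$. Set
$$B_k=\{b\in B:\ b\text{ is integral over }\mathbb R[t],\ \ t^{-k}b\text{ is integral over }\mathbb R[1/t]\}.$$
Then $B_kB_{k'}\subset B_{k+k'}$. The characteristic polynomial $z^D+e_1z^{D-1}+\dots+e_D$ of an element of $B_k$ has $e_i\in\mathbb R[t]$ and $\deg e_i\le ik$.

Finally, let $\mathcal O=\mathbb R[[t]]$, and let $A$ be the integral closure of $\mathcal O$ in $B\otimes_K\mathbb R((t))$. By the choice of chart, $A$ contains $[f]$ for every form $f$ with coefficients in $\mathcal O$.

**Lemma 2.** The set $[\mathcal V]$ spans $B$ over $K$, so $D\le M$. There are nonzero $\Delta,\Gamma\in\mathbb R[t]$, with $\deg\Delta\le M$ and $\deg\Gamma\le2M^2$, for which the following hold.

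i) If $R\in\mathcal W[t]$, $\deg_tR\le k$ and $[R]=0$, then $\Delta R=\sum h_jF_j$ with $\deg_th_j\le k+M-1$.

ii) One has $\Delta[f]\in B_M$ if $f\in\mathcal V$, or if $f$ has multidegree $(\mathbf d;0)$ and $\deg_tf\le1$.

iii) If $b\in B_k$, then $\Gamma b=[v]$ for some $v\in\mathcal V[t]$ with $\deg_tv\le k+2M^2$.

iv) One has $t^{2M^2}A\subset[\mathcal V\otimes\mathcal O]$. If $R\in\mathcal W\otimes\mathcal O$ and $[R]=0$, then $t^MR=\sum h_jF_j$ with coefficients in $\mathcal O$.

Proof. The $n+s$ equations define a finite scheme in a smooth variety of dimension $n+s$. Their Koszul complex therefore resolves the structure sheaf of $Z$. Twist it by a multidegree at least $(\nu;n)$. Each line bundle in the twisted complex has degree at least
$$\nu_l-\big((n+s)d_l-n_l\big)=-n_l$$
on $\mathbb P^{n_l}$, and at least $n-(n+s)=-s$ on $\mathbb P^s$. By the Künneth formula, such bundles have no higher cohomology. The complex thus remains exact on global sections. It follows that $\mathcal V\otimes K\to B$ is onto, and that the kernel of $\mathcal W\otimes K\to B$ consists of the sums $\sum h_jF_j$.

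Choose $v_1,\dots,v_D\in\mathcal V$ giving a basis of $B$, and raise their multidegree to obtain $\tilde v_a\in\mathcal W$. The $\tilde v_a$ and the monomial multiples of the $F_j$ form the columns of a matrix with $M$ rows and rank $M$, whose entries have degree at most one in $t$. Let $\Delta$ be a nonzero maximal minor. By Cramer's rule, every $R\in\mathcal W[t]$ with $\deg_tR\le k$ satisfies
$$\Delta R=\sum_ar_a\tilde v_a+\sum_jh_jF_j,\qquad \deg r_a,\ \deg_th_j\le k+M-1.\tag{3}$$
If $[R]=0$, all the $r_a$ vanish. This proves i).

For ii), apply (3) to each $fv_a$, after raising its multidegree. The matrix of multiplication by $\Delta[f]$ then has polynomial entries of degree at most $M$, which gives both integrality conditions.

For iii), put $b_a=\Delta[v_a]\in B_M$ and $\Gamma=\det(\operatorname{Tr}_{B/K}b_ab_{a'})$. Since $B$ is reduced, $\Gamma\ne0$, and $\deg\Gamma\le2MD$. For $b\in B_k$, the traces $\operatorname{Tr}(bb_a)$ are polynomials of degree at most $k+M$. Cramer's rule gives $\Gamma b=\sum r_ab_a$ with $\deg r_a\le k+M+2M(D-1)$. Take $v=\Delta\sum r_av_a$.

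For $b\in A$ these traces lie in $\mathcal O$, so $\Gamma b\in[\mathcal V\otimes\mathcal O]$. Identity (3) also extends $\mathcal O$-linearly. Since $\Gamma$ divides $t^{2M^2}$ and $\Delta$ divides $t^M$ in $\mathcal O$, statement iv) follows. ■

Let $E$ be one of the field factors of $B$, and let $C$ be its smooth projective curve over $\mathbb R$. The space $E_k=E\cap B_k$ consists of the functions whose pole divisor is at most $k$ times that of $t$.

**Lemma 3.** Let $f_1=1,f_2,\dots,f_J$ be nonzero elements of $E_{2M}$. Suppose that they are simultaneously positive at only finitely many real points of $C$. If $k\ge4JM$, then some nonempty sum of terms $f_jb^2$, with $0\ne b\in E_k$, is zero.

Proof. Suppose not, and put $m=k+M$ and $e=[E:K]$. The terms $f_jb^2$, with $b$ on a unit sphere of $E_k$, form a compact set whose convex hull omits zero. Hence there is a linear functional $L$ on $E_{2m}$ with
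$$L(f_jb^2)>0\qquad\text{for all }j\text{ and }0\ne b\in E_k.\tag{4}$$

Since $\dim E_{m+1}>\dim E_{m-1}$, some nonzero $b_0\in E_{m+1}$ satisfies $L(b_0E_{m-1})=0$. The subspace $b_0E_{m-1}$ has constant dimension and varies continuously with $b_0\ne0$. We may therefore perturb $b_0$, and then $L$, preserving this relation and (4).

The linear system $E_{m+1}$ has no base points, because it contains $1$ and $t^{m+1}$. By Bertini's theorem we may assume that $b_0$ has a set $Y$ of $e(m+1)$ simple complex zeros. We may also assume that $Y$ avoids the poles of $t$ and the finitely many points in the hypothesis. Every element of $E_{2m}$ vanishing on $Y$ lies in $b_0E_{m-1}$. Consequently
$$L(f)=\sum_{y\in Y}w_yf(y),\qquad w_{\bar y}=\overline{w_y}.$$

Call $y$ *good for $j$* if it is real and $w_yf_j(y)>0$, and let $\beta_j$ be the number of other points of $Y$. A conjugate pair contributes at most one to the positive index of the form $b\mapsto L(f_jb^2)$. Thus (4) gives $\dim E_k\le|Y|-\beta_j/2$.

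By Lemma 2, $E_M$ contains a basis of $E$ over $K$. Multiplying it by powers of $t$ shows that $\dim E_k\ge e(k-M+1)$. Hence $\beta_j\le4eM$. Since $|Y|>4eJM$, some $y$ is good for every $j$. The case $j=1$ gives $w_y>0$, so all $f_j(y)$ are positive. This contradicts the choice of $Y$. ■

We now define the LMI. Consider the polynomial identity
$$q(t)\,\Theta\,(P_0-c)=\sigma_0+\sum_{i=1}^s\sigma_iP_i+t\sigma_{s+1}+\sum_{j=1}^{n+s}h_jF_j,\qquad\deg_th_j\le2N.\tag{5}$$
Here $q$ is represented by a symmetric Gram matrix $Q$ in the basis $1,t,\dots,t^N$. Each $\sigma_i$ is represented by a symmetric Gram matrix $G_i$, in the monomials of $t$-degree at most $N$ of $\mathcal V[t]$ for $1\le i\le s$, and of $\mathcal V^+[t]$ for $i=0,s+1$.

Identity (5), together with $\operatorname{tr}Q=1$, is a linear system in $(Q,G_i,h_j)$ whose coefficients are affine in $c$ and in the data. It is solvable, because $G_0$ and $G_{s+1}$ can represent any right side of the required degrees. Let
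$$\Omega(c;\alpha)=\operatorname{diag}(Q,G_0,\dots,G_{s+1})$$
be an affine parameterization of the resulting matrices.

**Theorem 1.** For all data of Problem II and every real $c$,
$$\inf_\alpha\lambda_{\max}[-\Omega(c;\alpha)]\le0\quad\Longleftrightarrow\quad c\le c^+.\tag{6}$$
When $c\le c^+$, some $\Omega(c;\alpha)$ is positive semidefinite. In particular, under the sign-change condition of Proposition 1 i), the largest level passing the test is $\rho^*$.

Proof. *The case $c>c^+$.* Choose a point with $u<c$ and all $p_i>0$. For small $t>0$ it satisfies $P_0<c$ and $P_1,\dots,P_s\ge0$. Since $P_0\ge u$, the minimum of $P_0$ under these constraints is attained, and it is less than $c$.

Evaluate (5) at such minimizers and their Fritz John multipliers, for $N+1$ distinct values of $t$, and add the results. This gives
$$\operatorname{tr}\big(\Omega(c;\alpha)H\big)=0\qquad\text{for all }\alpha,$$
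with $H$ block diagonal and positive semidefinite. Its first block $H_Q$ is a positive combination of the outer products of $N+1$ independent Vandermonde vectors, so it is positive definite. If $\varepsilon\ge0$ and $\Omega+\varepsilon I$ is positive semidefinite, then
$$\varepsilon\operatorname{tr}H\ge\operatorname{tr}\big((Q+\varepsilon I)H_Q\big)\ge\lambda_{\min}(H_Q).$$
The infimum in (6) is therefore strictly positive.

*The case $c\le c^+$.* Consider the elements
$$f_0=1,\qquad f_i=\Delta^2[P_i]\ \ (1\le i\le s),\qquad f_{s+1}=t,\qquad f=\Delta^2[P_0-c]$$
of $B_{2M}$. Let $\mathcal Q_a$ be the set of sums of terms $f_ib^2$, with $0\le i\le s+1$ and $b\in B_a$. Put $k=4(s+3)M$. We claim that
$$w^2f\in\mathcal Q_{4k}\quad\text{for some }w\in B_{3k}\text{ invertible in }B.\tag{7}$$

It suffices to prove this in each field factor $E$. If $f=0$ in $E$, take $w=1$. Otherwise consider $-f$ and those $f_i$ that are nonzero in $E$. Exclude the finitely many points of $C$ where $\Delta$ vanishes, or where $t$ or a chart coordinate has a pole. A remaining real point at which all these functions are positive would give $t>0$ and a real point of $\mathbb P$ with $P_i\ge0$ for $i\ge1$ and $P_0-c<0$. By Definition 2 a), all $p_i$ would be positive there and $u-c$ negative. These strict inequalities persist at nearby points with all $x_0^l\ne0$, contradicting $c\le c^+$.

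Lemma 3 thus gives a relation $a-\tau f=0$ containing a nonzero term, where $a\in\mathcal Q_k$ and $\tau$ is a sum of squares of elements of $E_k$.

If $\tau\ne0$, take $w=\tau$. Then $w^2f=\tau a\in\mathcal Q_{2k}$.

If $\tau=0$, then $a+\tau=0$ is a vanishing sum of terms $f_ib^2$, one of which is nonzero. Call that term $w$. Then $w\in E_{2k+2M}$, and both $w$ and $-w$ lie in $\mathcal Q_k$. Hence
$$w^2f=w\Big(\frac{wf+1}{2}\Big)^2-w\Big(\frac{wf-1}{2}\Big)^2\in\mathcal Q_{3k+4M}\subset\mathcal Q_{4k}.$$
This proves (7).

Let $\omega\in\mathbb R[t]$ be the norm of $w$. It is nonzero and has degree at most $3kD$. By the Cayley–Hamilton theorem, $\omega/w\in B_{3k(D-1)}$. Multiply (7) by $(\omega/w)^2$ and by $\Delta^2[\Theta]$, which is a sum of squares of elements of $B_M$. We obtain
$$(\omega\Delta^2)^2\,[\Theta(P_0-c)]\in\mathcal Q_{5kM}.$$

Multiply by $\Gamma^2$ and lift the squared elements by Lemma 2 iii), raising their multidegree in the terms with $i=0,s+1$. This gives SOS polynomials $\sigma_i$ such that
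$$R=(\omega\Delta^2\Gamma)^2\Theta(P_0-c)-\sigma_0-\sum_{i=1}^s\sigma_iP_i-t\sigma_{s+1}$$
satisfies $[R]=0$. All squared polynomials here have $t$-degree at most $N_1=5kM+2M^2+2M$. By Lemma 2 i), $\Delta^2R=\sum h_jF_j$ with $\deg_th_j\le2(N_1+M)$. Since $N_1+M\le N$, this is an identity (5) with positive semidefinite Gram matrices and $q=(\omega\Delta^3\Gamma)^2\ne0$. Scaling gives $\operatorname{tr}Q=1$. ■

**Remark 3.** Theorem 1 remains true for any objective $u$ of multidegree $\mathbf d$ that is bounded below on $\{p_i\ge0\ \forall i\}$. Indeed, $g_0$ is coercive, so the minimizers used in the first case still exist. This includes the minimization of an indefinite quadratic over ellipsoids having a common interior point.

The parameter search and the distinction between $c^*$ and $c^+$ can both be removed. To this end we fix the multiplier, and impose the identity only to finite order in $t$:
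$$t^{2N}\Theta\,(u-c)\equiv\sigma_0+\sum_{i=1}^s\sigma_iP_i+\sum_{j=1}^{n+s}h_jF_j\pmod{t^{2N+1}}.\tag{8}$$
Now $\sigma_0$ is a sum of squares from $\mathcal V^+[t]$, and the other $\sigma_i$ are sums of squares from $\mathcal V[t]$. The squared polynomials and the $h_j$ have $t$-degree at most $2N$. Condition (8) is a single LMI in $c$, the Gram matrices and the $h_j$ jointly.

**Theorem 2.** For all data of Problem II,
$$c^*=\sup\{c:\ (8)\text{ is feasible}\}.$$
By Proposition 1 ii) and iii), this solves every instance of Problem I.

Proof. Suppose that (8) holds and $c^*<\infty$. For small $t<0$, minimize $P_0$ on the compact set defined by $P_1,\dots,P_s\ge0$ and $u\le c^*+1$. This set contains a minimizer for $c^*$. Hence the resulting points $x_t$ satisfy $u(x_t)\le c^*+O(|t|)$, and the last constraint is inactive. Evaluate (8) at $x_t$ and a unit Fritz John multiplier. These points are bounded and $\Theta\ge1$ there. Division by $t^{2N}$ gives $u(x_t)-c\ge-O(|t|)$. Thus $c\le c^*$.

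Conversely, let $c<c^*$. We first show that
$$[u-c]=a_0+\sum_{i=1}^sa_i[P_i],\qquad a_i\text{ sums of squares in }A.\tag{9}$$
The ring $A$ is a product of complete discrete valuation rings, which can be treated separately. Whenever $-1$ has a representation of this kind, so does every element $z$, because $4z=(z+1)^2-(z-1)^2$.

If the residue field is $\mathbb C$, then $-1$ is a square by Hensel's lemma, and we are done. If it is $\mathbb R$, every element with positive residue is a square, and the residues of the chart coordinates define a real point $\xi\in\mathbb P$. There are three cases.

- The point $\xi$ corresponds to $x\in\mathbb R^n$ with $u(x)>c$. Then $[u-c]$ is a square.
- It corresponds to $x\in\mathbb R^n$ with $u(x)\le c$. Then some $p_i(x)$ is negative, so $-[P_i]$ is the square of a unit. Hence $-1$ is $[P_i]$ times a square.
- Some $x_0^l$ vanishes at $\xi$. For small $\eta>0$, write $u-c=(u-\eta|x^l|^2)+(\eta|x^l|^2-c)$. The first summand homogenizes to an SOS. The second homogenizes to a squared monomial times $\eta|x^l|^2-c(x_0^l)^2$, which has positive residue.

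This proves (9). Multiply it by $t^{4M^2}[\Theta]$ and lift the squared elements by Lemma 2 iv). The difference $R\in\mathcal W\otimes\mathcal O$ between the two lifted sides satisfies $[R]=0$. Since $2N-4M^2$ is even and at least $M$, the same lemma shows that multiplication by $t^{2N-4M^2}$ yields (8) as an equality over $\mathcal O$. Truncating each power series after $t^{2N}$ completes the proof. ■

**Remark 4.** Theorem 2 is a statement about exact arithmetic. Since
$$(\varepsilon t^{N-1}-t^{N+1}/\varepsilon)^2\equiv\varepsilon^2t^{2N-2}-2t^{2N}\pmod{t^{2N+1}},$$
condition (8) is arbitrarily close to being feasible for every $c$. In Theorem 1, by contrast, each level above $c^+$ is rejected with a positive margin.

## 4 Size and optimality properties of the LMI conditions

The matrices in both theorems have order $O(s^2M^3)$. The numbers of variables and linear equations are also polynomial in $M$.

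**Corollary 1.** With absolute constants in the exponents, the LMIs of Theorems 1 and 2 have size

i) $\big((1+s/n)d\big)^{O(n)}$ for $s$ constraints of degree at most $d$, where $d\ge2$, and hence $d^{O(n)}$ for Problem I;

ii) $(n+1)^{O(s)}$ for $s$ quadratic constraints;

iii) $((n+s)d)^{O(\kappa+s)}$ for $s$ constraints of degree at most $d$ in $\kappa$ variables and at most two in the other $n-\kappa$.

Proof. Round $d$ up to an even integer. In (2), use the estimates $\binom{a+b}{b}\le(3(a+b)/b)^b$ and $\binom{a+b}{b}\le(a+1)^b$. For i), take one block and note that $n+2\nu_1+d\le(2n+2s+1)d$. For ii), one has $\nu_1=2s$, so
$$M=\binom{2n+s}{s}\binom{n+4s+2}{4s+2}.$$
For iii), take two blocks. The quadratic block has $\nu_l=2(\kappa+s)$ and contributes at most $(n+1)^{4(\kappa+s)+2}$. The other contributes at most $((2n+2s+1)d+1)^\kappa$. ■

A more direct way to strengthen the test of [1] would be to multiply the tested form by an unknown nonzero SOS form. The next result shows that an exact test of that type cannot improve on Corollary 1 i), except for the constant in the exponent. It extends to all even degrees the linear lower bound proved for quartics in [15], and it likewise relies on a perturbation argument.

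**Theorem 3.** For $n,m\ge2$ there is a positive definite form $f$ of degree $2m$ in $n$ variables with the following property. If $q$ is a nonzero SOS form of degree $2k$ and $qf$ is SOS, then $k+m\ge(n-1)(m-1)/2$. The full Gram matrix of $qf$ therefore has order at least $((m+1)/2)^{n-1}$.

Proof. We use Grigoriev's theorem [19]. For odd $h$, there is a linear functional $L$ on $\mathbb R[b_1,\dots,b_h]$ which vanishes on the ideal generated by the $b_i^2-b_i$ and satisfies
$$L(1)=1,\qquad L\Big(\big(\textstyle\sum_ib_i-\tfrac h2\big)a\Big)=0\ \ (\deg a\le h-1),\qquad L(a^2)\ge0\ \ \big(\deg a\le\tfrac{h-1}2\big).$$

Let $h$ be the largest odd integer not exceeding $(n-1)(m-1)$. Divide the $b_i$ into $n-1$ groups of size at most $m-1$. We apply $L$ to polynomials in $x$ by substituting the group sums for $x_1,\dots,x_{n-1}$ and setting $x_n=1$. The form
$$f_0=\sum_{i=1}^{n-1}\prod_{a=0}^{m-1}(x_i-ax_n)^2+x_n^{2m-2}\Big(\sum_{i=1}^{n-1}x_i-\frac h2x_n\Big)^2$$
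is positive definite, because $h/2$ is not an integer. Choose $\varepsilon>0$ so that $f=f_0-2\varepsilon|x|^{2m}$ is still positive definite.

Suppose that $k+m\le(h-1)/2$. The form $|x|^{2m}$ is interior to the SOS cone. So for all matrices $T$ near the identity,
$$f\circ T=f_0-\varepsilon|x|^{2m}-\sigma_T$$
with $\sigma_T$ SOS. Moreover, $L(f_0\cdot(q\circ T))=0$, and $|x|^{2m}-x_n^{2m}$ is SOS. Hence
$$0\le L\big((qf)\circ T\big)\le-\varepsilon L(q\circ T)\le0.$$
The polynomial function $T\mapsto L(q\circ T)$ vanishes on an open set, and therefore everywhere. Taking $Tx=x_nv$ gives $q(v)=0$ for every $v$, a contradiction.

Thus $k+m\ge(h+1)/2\ge(n-1)(m-1)/2$. The Gram matrix has order $\binom{n-1+k+m}{n-1}\ge\big(1+\frac{k+m}{n-1}\big)^{n-1}$, which gives the last assertion. ■

This form does arise in a distance problem. Scale $f$ so that $f<1$ on the unit sphere, and take $u=|x|^2$ and $p=1+f-|x|^{2m}$. Then $1<\rho^*<\infty$, and $f$ is exactly the form tested in [1] at the level $c=1$.

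## 5 Application examples

We return to the two control problems that motivated [1].

**Example 1.** Let $A(x)$ be an $h\times h$ matrix, $h\ge2$, depending affinely on $x\in\mathbb R^n$, with $A(0)$ Hurwitz. Put
$$p(x)=\det\big(-A(x)\otimes I-I\otimes A(x)\big).$$
This polynomial has degree at most $h^2$. It is positive when $A(x)$ is Hurwitz, and it vanishes when $A(x)$ has an eigenvalue on the imaginary axis. For $u=|x|^2$, the euclidean stability margin is therefore $\sqrt{\rho^*}$. The polynomial need not change sign when a complex pair crosses the axis. Theorem 2 nevertheless gives the squared margin as the value of one LMI problem of size $h^{O(n)}$.

**Example 2.** Consider
$$\dot x=Ax+\varphi(x_1,\dots,x_\kappa),$$
where $\varphi$ is a polynomial map of degree $d$ with no constant or linear terms. Let $u=x'Px$, with $P$ positive definite and $A'P+PA$ negative definite. The polynomial $p=-2x'P(Ax+\varphi)$ has degree at most two in the last $n-\kappa$ variables.

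Theorem 1 gives the largest sublevel set of $u$ on which $\dot u\le0$. Theorem 2, with Proposition 1 iii), gives the largest open sublevel set on which $\dot u<0$ away from the origin. By Corollary 1 iii), both LMIs have size $((n+1)d)^{O(\kappa)}$. This is polynomial in the state dimension when the nonlinearity depends on a fixed number $\kappa\ge1$ of states.

## 6 Conclusion

The lower bound of [1] has been replaced by an equality, using LMIs of size $d^{O(n)}$. A one-parameter family suffices under a sign-change condition, and a single, numerically ill-posed LMI suffices for all data. With a fixed number of quadratic constraints, the size is polynomial in the dimension.

The certificates use optimality equations, so they give no upper degree bound for Hilbert's seventeenth problem. The value of $N$ in (2) is a worst-case bound which has not been optimized, and no numerical performance is claimed.
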